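# Posterior Variance Predictions in Sparse Bayesian Learning with Learned Hyperparameters: A Uniform Law at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian Learning (SBL) needs the diagonal of a posterior covariance matrix at every iteration. Belief Propagation (BP), Approximate Message Passing (AMP) and Generalized AMP (GAMP) predict this diagonal without a matrix inversion. For an i.i.d. measurement matrix, the predictions are known to be asymptotically exact when the hyperparameters are fixed in advance. In SBL, however, the hyperparameters depend on the matrix and have an unbounded dynamic range. We prove that the predictions are accurate for all hyperparameters simultaneously. For subgaussian entries, the per component errors, each divided by the prior variance, sum to $O(\sqrt{d\log(eM/d)})$, where $M$ is the number of unknowns and $d$ is the effective number of parameters. No bound on the prior variances or on the noise level is needed. In the large system limit the mean error per component is therefore $O(M^{-1/2})$, a rate that cannot be improved even for known hyperparameters. Uniform convergence persists when the entries have only a finite variance.**

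## I. Introduction

Consider the recovery of $\boldsymbol x\in\mathbb R^M$ from $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol v$, where $\mathbf A$ is a known $N\times M$ matrix, $N\le M$, and $\boldsymbol v$ is white Gaussian noise. SBL [1], [2] gives each $x_n$ a Gaussian prior with its own precision, and learns these precisions and the noise precision from the data. Every update requires the per component posterior variances. Low complexity versions of SBL replace them by the predictions of BP [3] or GAMP [4].

The main theorem of Thomas and Slock [5] states that, for i.i.d. $\mathbf A$, these predictions converge to the exact values. It assumes known hyperparameters and gives no rate. Rotationally invariant matrices are considered in [6]. For hyperparameters independent of $\mathbf A$, random matrix theory offers finer results, including deterministic equivalents [7], local laws [8] and dimension free bounds [9], [10]. These do not apply directly once the hyperparameters have been fitted to the data.

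The closest work on learned hyperparameters is that of Xiao and Slock [11]. Their equations (27) and (32) give the variance formula for a typical coordinate, without a rate. They assume a Gaussian matrix and a regular branch of stationary points of the evidence, with bounded prior variances and a noise variance bounded away from zero. In spin glass theory, Jekel, Sandhu and Shi [12] and Davies et al. [13] control resolvent diagonals uniformly over diagonal perturbations of a symmetric Gaussian matrix. The idea of handling adaptivity through uniformity appears there. Their method rests on Gaussian concentration and on norm bounds for the resolvent, neither of which is available in our setting.

### A. Contributions of this paper

- We bound the total error of the BP, GAMP and AMP variances on a single event that covers all prior and noise precisions (Theorem 1). The bound thus holds for every learning rule, at every iteration.
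- For subgaussian entries, the bound is non-asymptotic and adapts to sparsity. Its constant depends only on the subgaussian norm. Uniform convergence needs only two moments.
- We show that the rate is optimal in the large system limit, and that the sum over components cannot be replaced by a maximum (Theorem 2).

## II. SBL Data Model

The prior is $\boldsymbol x\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma^{-1})$ with $\boldsymbol\Gamma=\mathrm{Diag}(\boldsymbol\alpha)$ and $\boldsymbol\alpha\in(0,\infty)^M$. The noise precision is $\gamma>0$. Exact SBL computes

$$\boldsymbol\Sigma=(\boldsymbol\Gamma+\gamma\mathbf A^T\mathbf A)^{-1},\qquad \ell_n=1-\alpha_n\Sigma_{nn}.\tag{1}$$

The number $\ell_n$ measures how well the data determine $x_n$ [1]. We write $\mathbf A=\mathbf X/\sqrt N$, where $\mathbf X$ has independent entries of mean zero and variance one, and we use one of two assumptions.

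- **(A1)** $\mathrm E\exp(X_{kn}^2/K^2)\le2$ for all $k,n$.
- **(A2)** The $X_{kn}$ have a common law that does not depend on $N$ or $M$.

The large system limit (LSL) is $N\to\infty$ with $M/N$ bounded.

*Notations:* $\mathbf a_n$ is column $n$ of $\mathbf A$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\preceq$ denotes the semidefinite order. Constants $C$ may change from line to line and depend at most on $K$.

## III. Variance Predictions by Message Passing

### A. SBL using Belief Propagation: Accuracy for All Hyperparameters

The factor graph joins each measurement node $k$ to each variable node $n$, with weight $W_{kn}=W_{nk}=A_{kn}^2$. Put $\lambda_k=1/\gamma$ and $\lambda_n=\alpha_n$, and let $i,j,l$ denote nodes of either type. The BP variance equations [5, (4), (10)] can be written as

$$\tau_{i\to j}=\Big(\lambda_i+\sum_{l\ne j}W_{il}\tau_{l\to i}\Big)^{-1},\qquad g_i=\Big(\lambda_i+\sum_lW_{il}\tau_{l\to i}\Big)^{-1}.\tag{2}$$

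The predicted variance is $\sigma_n^2=g_n$. GAMP replaces $\tau_{l\to i}$ by $g_l$ in the second equation. AMP also replaces $W_{kn}$ by $1/N$. This gives $g_k=s$ and $\sigma_n^2=1/(\alpha_n+s)$, where $s\in(0,\gamma)$ solves

$$N=\frac{Ns}{\gamma}+\sum_np_n,\qquad p_n=\frac{s}{\alpha_n+s}.\tag{3}$$

In each case, two successive half-steps form a bounded, positive, monotone and strictly subhomogeneous map. The recursion therefore converges to a unique fixed point [14], and $\sigma_n^2$ refers to that fixed point.

The vector $\boldsymbol\ell$ is the diagonal of $\mathbf T(\mathbf I+\mathbf T)^{-1}$ with $\mathbf T=\gamma\boldsymbol\Gamma^{-1/2}\mathbf A^T\mathbf A\boldsymbol\Gamma^{-1/2}$. Together with (3), this gives the following properties.

**(P)** The vectors $\boldsymbol\ell$ and $\boldsymbol p$ lie in $[0,1]^M$ and have sums at most $N$. They are unchanged by a common scaling of $\boldsymbol\alpha$ and $\gamma$. Their entries are nondecreasing in $\gamma$, while those of $\boldsymbol\ell/\gamma$ and $\boldsymbol p/\gamma$ are nonincreasing.

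We also need two facts on quadratic forms. Let $\mathbf z$ be a vector of distinct entries of $\mathbf X$, let $\mathbf F$ be a deterministic symmetric matrix, and put $Y=\mathbf z^T\mathbf F\mathbf z-\operatorname{tr}\mathbf F$. Under (A1), the Hanson–Wright inequality [15] states that

$$\Pr(|Y|>t)\le2\exp\big(-\min\{t^2/\|\mathbf F\|_F^2,\ t/\|\mathbf F\|\}/C\big).\tag{4}$$

Integrating the tail and using Cauchy–Schwarz gives, for $0\le\kappa\le1/(C\|\mathbf F\|)$,

$$\mathrm EY^6\le C\|\mathbf F\|_F^6,\qquad \mathrm EY^2e^{\kappa|Y|}\le C\|\mathbf F\|_F^2\,e^{C\kappa^2\|\mathbf F\|_F^2}.\tag{5}$$

Under (A2), for every $T\ge1$,

$$\mathrm E|Y|\le CT^2\|\mathbf F\|_F+4\|\mathbf F\|_*\big(\mathrm EX_{11}^2\mathbf 1_{|X_{11}|>T}\big)^{1/2}.\tag{6}$$

To see this, let $\hat{\mathbf z}$ be $\mathbf z$ truncated at $T$ and centered. The variance of $\hat{\mathbf z}^T\mathbf F\hat{\mathbf z}$ is at most $CT^4\|\mathbf F\|_F^2$, and Cauchy–Schwarz bounds the remainder $(\mathbf z-\hat{\mathbf z})^T\mathbf F(\mathbf z+\hat{\mathbf z})$.

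Define the total prediction error and the effective number of parameters by

$$\mathcal E=\sum_{n=1}^M\alpha_n|\sigma_n^2-\Sigma_{nn}|,\qquad d=\max\Big\{1,\sum_n\ell_n,\sum_np_n\Big\}\le N.$$

**Theorem 1.** *The following statements hold for each of BP, GAMP and AMP.*

*(a) Assume (A1). For every $u>0$, with probability at least $1-Ce^{-u}$,*

$$\mathcal E\le C\sqrt{d\log(eM/d)+u}\qquad\text{for all }\boldsymbol\alpha\in(0,\infty)^M\text{ and all }\gamma>0.$$

*In particular, $\mathrm E\sup_{\boldsymbol\alpha,\gamma}\mathcal E/M\le C/\sqrt M$.*

*(b) Assume (A2). In the LSL, $\mathrm E\sup_{\boldsymbol\alpha,\gamma}\mathcal E/M\to0$.*

For AMP, $\mathcal E=\|\boldsymbol\ell-\boldsymbol p\|_1$. The proof has three parts. Lemma 1 gives a strong tail bound for a single choice of hyperparameters. Lemma 2 reduces all choices to precisions that take three values. Lemma 3 passes from AMP to BP and GAMP.

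### B. A Single Choice of Hyperparameters

We reveal the rows of $\mathbf A$ one at a time while lowering a scalar regularizer, following the interpolation of Cheng and Montanari [9]. A bounded potential $\eta_k$ controls the accumulated variance, which removes all dependence on the hyperparameters and dimensions.

**Lemma 1.** *Let $\boldsymbol\alpha$, $\gamma$ and $\boldsymbol\xi\in[-1,1]^M$ be deterministic. Under (A1), for all $t>0$,*

$$\Pr\big(|\boldsymbol\xi^T(\boldsymbol\ell-\boldsymbol p)|>t\big)\le Ce^{-t^2/C}.$$

*Under (A2), for any $\varepsilon,R>0$, this probability is at most $e^{-RN}$ when $t=\varepsilon N$ and $N\ge N_0$. Here $N_0$ depends only on $\varepsilon$, $R$ and the law of the entries.*

*Proof:* Let $\mathbf z_k^T$ be row $k$ of $\mathbf X$, and put $\beta=N/\gamma$ and $\boldsymbol\Xi=\mathrm{Diag}(\boldsymbol\xi)$. Starting from $s_0=s$, define

$$\boldsymbol\Sigma_k=\Big(\boldsymbol\Gamma+\beta^{-1}\sum_{j\le k}\mathbf z_j\mathbf z_j^T\Big)^{-1},\quad \mathbf H_k=(\boldsymbol\Sigma_k^{-1}+s_k\mathbf I)^{-1},\quad \mathbf P_k=s_k\mathbf H_k,$$

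$$c_k=\beta s_k+\operatorname{tr}\mathbf P_k,\quad s_{k+1}=s_k(1-1/c_k),\quad \Phi_k=\operatorname{tr}(\boldsymbol\Xi\boldsymbol\Gamma\mathbf H_k),\quad \eta_k=\frac{\operatorname{tr}\mathbf P_k^2}{c_k}.$$

A step is taken only when $c_k\ge8$. We have $\mathbf 0\preceq\mathbf P_k\preceq\mathbf I$, $\eta_k\in[0,1]$, $c_0=N$ and $\Phi_0=\sum_n\xi_n(1-p_n)$.

*Step 1: One update.* Condition on the first $k$ rows. Drop the index $k$, mark time $k+1$ by a prime, and write $\mathbf z=\mathbf z_{k+1}$. Put

$$\delta=s/c,\qquad\omega=\beta\delta,\qquad\nu=\eta(1-\eta)/c,\qquad\tilde{\mathbf H}=(\mathbf H^{-1}-\delta\mathbf I)^{-1},$$

$$\mathbf B=\delta\tilde{\mathbf H}=\mathbf P(c\mathbf I-\mathbf P)^{-1},\qquad\tilde{\mathbf P}=s'\tilde{\mathbf H}=\mathbf P-\mathbf B(\mathbf I-\mathbf P).$$

These matrices commute. With $Q=\omega+\mathbf z^T\mathbf B\mathbf z$ and $q=\mathrm EQ$, the matrix inversion lemma gives

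$$\mathbf H'=\tilde{\mathbf H}-\delta\tilde{\mathbf H}\mathbf z\mathbf z^T\tilde{\mathbf H}/Q.\tag{7}$$

We have $\omega+\operatorname{tr}\mathbf P/c=1$ and $1-\eta=\omega+\operatorname{tr}\mathbf P(\mathbf I-\mathbf P)/c$. Also $\mathbf B=(\mathbf P+\mathbf{PB})/c\preceq2\mathbf P/c$ and $\mathbf I-\tilde{\mathbf P}=(\mathbf I+\mathbf B)(\mathbf I-\mathbf P)$. Hence

$$\begin{gathered}\|\mathbf B\|\le2/c,\qquad\|\mathbf B\|_F^2\le4\eta/c,\qquad0\le q-1\le2\eta/c,\\ \omega+\operatorname{tr}\mathbf B(\mathbf I-\tilde{\mathbf P})\le4(1-\eta),\qquad\operatorname{tr}\mathbf B^2(\mathbf I-\mathbf P)\le8\nu.\end{gathered}\tag{8}$$

*Step 2: Ratios of quadratic forms.* For $0<w\le C/c$, call a random variable $V$ *$w$-small* if

$$|V|\le C,\qquad|\mathrm EV|\le Cw,\qquad\mathrm EV^2e^{\kappa|V|}\le Cwe^{C\kappa^2w}\quad(0\le\kappa\le c/C).$$

Any variable bounded by $Cw$ is $w$-small. Up to a change of constants, so are sums, bounded multiples and squares of $w$-small variables. Since $e^x\le1+x+x^2e^{|x|}$, a $w$-small variable satisfies

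$$\mathrm Ee^{\kappa V}\le\exp\big(C(|\kappa|+\kappa^2)w\big),\qquad|\kappa|\le c/C.\tag{9}$$

For $0\le a\le\omega$ and a symmetric $\mathbf D$ with $\pm\mathbf D\preceq\mathbf B$, set

$$Z=\frac{a+\mathbf z^T\mathbf D\mathbf z}{Q},\qquad\mu=\frac{a+\operatorname{tr}\mathbf D}{q},\qquad\zeta=Z-\mu.$$

We claim that $\zeta$ is $w$-small with

$$w=c^{-3/2}+\min\{\eta,\ a+\|\mathbf D\|_*\}/c.\tag{10}$$

Indeed, $|Z|,|\mu|\le1$, and $\zeta=Y/Q$, where $Y=\mathbf z^T\mathbf F\mathbf z-\operatorname{tr}\mathbf F$ and $\mathbf F=\mathbf D-\mu\mathbf B$. A relation $\pm\mathbf F\preceq\mathbf F_0$ bounds each of the three norms of $\mathbf F$ by that of $\mathbf F_0$, as one sees in an eigenbasis of $\mathbf F$. Here $\pm\mathbf F\preceq2\mathbf B$, and also $\|\mathbf F\|_*\le2(a+\|\mathbf D\|_*)$. Thus $\|\mathbf F\|\le4/c$ and $\|\mathbf F\|_F^2\le Cw$.

By (4) and (8), $\Pr(Q<1/2)\le2e^{-c/C}$. Outside this event $|\zeta|\le2|Y|$, so (5) gives the required bound on $\mathrm E\zeta^2e^{\kappa|\zeta|}$.

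For the mean, put $\rho=Q/q-1$. Then $\zeta=Y(1-\rho)/q+\zeta\rho^2$, and $|\mathrm E\zeta\rho^2|\le Cc^{-3/2}$ by Cauchy–Schwarz. Moreover,

$$\mathrm{Cov}(Y,Q)=2\operatorname{tr}(\mathbf{FB})+\sum_n(\mathrm Ez_n^4-3)F_{nn}B_{nn}.$$

Its modulus is at most $C\min\{\|\mathbf F\|_F\|\mathbf B\|_F,\|\mathbf F\|_*\|\mathbf B\|\}\le Cw$. This proves the claim.

*Step 3: The three increments.* For $\Phi$, take $a=0$ and $\mathbf D=\delta\tilde{\mathbf H}\boldsymbol\Xi\boldsymbol\Gamma\tilde{\mathbf H}$. Since $\boldsymbol\Gamma\preceq\tilde{\mathbf H}^{-1}-s'\mathbf I=\mathbf H^{-1}-s\mathbf I$, we have

$$\pm\mathbf D\preceq\mathbf B(\mathbf I-\tilde{\mathbf P}),\qquad|\operatorname{tr}(\boldsymbol\Xi\boldsymbol\Gamma\mathbf B^2\mathbf H)|\le\operatorname{tr}\mathbf B^2(\mathbf I-\mathbf P).$$

Using $\tilde{\mathbf H}-\mathbf H=\delta\tilde{\mathbf H}^2-\mathbf B^2\mathbf H$ with (7) and (8), we get

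$$\Phi'-\Phi=\operatorname{tr}\mathbf D-Z+O(\nu)=-\zeta+O(\nu).\tag{11}$$

For $c$, take $a=\omega$ and $\mathbf D=\mathbf B(\mathbf I-\tilde{\mathbf P})$. Then (7) and (8) give

$$c'-c+1=Z-\omega-\operatorname{tr}\mathbf B(\mathbf I-\mathbf P)=\zeta+O(\nu).\tag{12}$$

In both cases $a+\|\mathbf D\|_*\le4(1-\eta)$. By (10), the quantities (11) and (12) are $(\nu+c^{-3/2})$-small.

For $\eta$, let $Z_i,\mu_i,\zeta_i$ correspond to $a=0$ and $\mathbf D=\mathbf B\tilde{\mathbf P}^i$, for $i=1,2$. Then $\mu_i=\operatorname{tr}\mathbf P^{i+1}/c+O(1/c)$, and

$$\begin{aligned}\operatorname{tr}\mathbf P'^2&=\operatorname{tr}\tilde{\mathbf P}^2-2Z_2+Z_1^2,\\ \operatorname{tr}\tilde{\mathbf P}^2&=\operatorname{tr}\mathbf P^2-2\eta+2\operatorname{tr}\mathbf P^3/c+O(1/c),\\ c'-c&=-1-\zeta_1+O(1/c).\end{aligned}$$

Substitute these into $c'(\eta'-\eta)=\operatorname{tr}\mathbf P'^2-\operatorname{tr}\mathbf P^2-\eta(c'-c)$. Since $|c'-c|\le3$, we obtain

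$$c(\eta'-\eta+\nu)=3\eta\zeta_1+\zeta_1^2-2\zeta_2+O(1/c),\tag{13}$$

which is $(1/c)$-small. Thus $\eta$ decreases on average by about $\nu$, the same quantity that bounds the variances in (11) and (12).

*Step 4: Summation.* Let $V$ be plus or minus the left side of (11) or (12). For suitable constants $C_1,C_2$ and $1\le\theta\le c/C_2$, (9) and (13) give

$$\mathrm Ee^{2\theta V}\le e^{2C_1\theta^2(\nu+c^{-3/2})},\qquad\mathrm Ee^{2C_1\theta^2(\eta'-\eta+\nu)}\le e^{C(\theta^2c^{-2}+\theta^4c^{-3})}.$$

When these are combined by Cauchy–Schwarz, $\nu$ cancels:

$$\mathrm E\exp\big(\theta V+C_1\theta^2(\eta'-\eta)\big)\le\exp\big(C\theta^2c^{-3/2}+C\theta^4c^{-3}\big).\tag{14}$$

It suffices to bound the probability of exceeding $6t$ for integers $t\ge C$. We may assume $2t<N$, because $\|\boldsymbol\ell-\boldsymbol p\|_1\le2N$. Stop at the first time $k_*$ at which $|\Phi_k-\Phi_0|>t$, or $|c_k-(N-k)|>t$, or $k=N-2t$.

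For $k<k_*$ we have $c_k\ge(N-k)/2\ge t$. If $\theta\le t/C_2$, the exponents on the right of (14) therefore sum to at most $C\theta^2$. Iterating (14) and using $\eta_k\in[0,1]$ gives $\mathrm E\exp(\theta\sum_{k<k_*}V_k)\le e^{C\theta^2}$.

Take $\theta=t/C_3$ with $C_3$ large. By Markov's inequality, with probability at least $1-4e^{-t^2/C}$ neither deviation exceeds $t$ at time $k_*$. On this event $k_*=N-2t$ and $c_{k_*}\le3t$.

At $k=k_*$, both $\boldsymbol\Sigma_k-\mathbf H_k$ and $\boldsymbol\Sigma_k-\boldsymbol\Sigma$ are positive semidefinite. The first satisfies

$$\operatorname{tr}\boldsymbol\Gamma(\boldsymbol\Sigma_k-\mathbf H_k)\le\operatorname{tr}\boldsymbol\Sigma_k^{-1}(\boldsymbol\Sigma_k-\mathbf H_k)=\operatorname{tr}\mathbf P_k\le3t.$$

The second has rank at most $2t$ and is dominated by $\boldsymbol\Gamma^{-1}$, so $\operatorname{tr}\boldsymbol\Gamma(\boldsymbol\Sigma_k-\boldsymbol\Sigma)\le2t$. Hence $|\boldsymbol\xi^T(\boldsymbol\ell-\boldsymbol p)|=|\operatorname{tr}(\boldsymbol\Xi\boldsymbol\Gamma\boldsymbol\Sigma)-\Phi_0|\le6t$. This proves the first assertion.

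Under (A2), use the same stopping rule with $t=\lfloor\varepsilon N/6\rfloor$. The relations (11) and (12) are algebraic and remain valid. Also $|\zeta|\le2|Y|+4|Q-q|$. By (6), the variables

$$V_k=|\Phi_{k+1}-\Phi_k|+|c_{k+1}-c_k+1|\le C$$

have conditional mean $o(1)$ before stopping, uniformly in $k,M,\boldsymbol\alpha,\gamma,\boldsymbol\xi$. For every fixed $\theta>0$, the conditional mean of $e^{\theta V_k}$ is therefore $1+o(1)$. It follows that $\Pr(\sum_{k<k_*}V_k>t)\le e^{-\theta t+o(N)}$. Taking $\theta$ large proves the second assertion. ∎

### C. Reduction to Three Precision Levels

A *three-level profile* is a vector in $\{0,1,\infty\}^M$, and its *size* is its number of finite entries. We define $\boldsymbol\ell$, $\boldsymbol p$ and $s$ at such a profile by substituting $\varepsilon,1,1/\varepsilon$ and letting $\varepsilon\downarrow0$. The limits exist because these quantities are bounded semialgebraic functions of $\varepsilon$. At an infinite entry, $\ell_n=p_n=0$.

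The next proof uses the determinantal representation of $\boldsymbol\ell$ [16]. Its randomized pinning is related to the field dynamics of [17].

**Lemma 2.** *Fix any matrix $\mathbf A$, and let $\psi\ge0$ be concave and nondecreasing on $[0,\infty)$. Suppose that $\|\boldsymbol\ell-\boldsymbol p\|_1\le\psi(m)$ for every $m$, every three-level profile of size $m$ and every $\gamma\in[1,N]$. Then $\|\boldsymbol\ell-\boldsymbol p\|_1\le C(\psi(d)+\sqrt d)$ for all $\boldsymbol\alpha$ and $\gamma$.*

*Proof:* Put $\Delta=\psi(d)+\sqrt d$, and suppose first that $Ns/\gamma\ge1$. Rescale so that $s=1$. Then $\gamma\in[1,N]$, $p_n=1/(1+\alpha_n)$, and $\beta+\sum_np_n=N$ with $\beta=N/\gamma$.

*Step 1: A random three-level profile.* Draw a set $S$ of columns with

$$\Pr(S)\propto\gamma^{|S|}\det(\mathbf A_S^T\mathbf A_S)\prod_{n\notin S}\alpha_n.$$

The normalizing constant is $\det\boldsymbol\Sigma^{-1}$. Differentiating its logarithm in the variables $\log\alpha_n$ gives

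$$\Pr(n\in S)=\ell_n,\qquad\mathrm{Cov}(\mathbf 1_{n\in S},\mathbf 1_{m\in S})=-\alpha_n\alpha_m\Sigma_{nm}^2\le0\quad(n\ne m).\tag{15}$$

Let $U=\{n:\alpha_n<1\}$ and $b_n=\min\{\alpha_n,1/\alpha_n\}$. Put $I_n=\mathbf 1_{n\notin S}$ on $U$ and $I_n=\mathbf 1_{n\in S}$ on $U^c$. Let $J_n$ be the maximum of $I_n$ and an independent Bernoulli$(b_n)$ variable. If $J_n=1$, set $\alpha_n'=1$. Otherwise set $\alpha_n'=0$ on $U$ and $\alpha_n'=\infty$ on $U^c$. Primes now refer to this profile, with the same $\gamma$.

Given $\boldsymbol\alpha'$, the set $S$ contains all zero entries and avoids all infinite ones. A coordinate with $J_n=1$ contributes the same factor to the joint probability whether or not it belongs to $S$, namely $\alpha_n$ on $U$ and $1$ on $U^c$. The conditional law of $S$ is thus proportional to $\gamma^{|S|}\det(\mathbf A_S^T\mathbf A_S)$ on the admissible sets. This is the limit of the laws associated with the levels $\varepsilon,1,1/\varepsilon$. Therefore

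$$\Pr(n\in S\mid\boldsymbol\alpha')=\ell_n',\qquad\boldsymbol\ell=\mathrm E\boldsymbol\ell'.$$

Since $1\le2p_n$ on $U$ and $b_n\le2p_n$ on $U^c$, the mean size of $\boldsymbol\alpha'$ is at most $|U|+\sum_{U^c}(b_n+\ell_n)\le3d$. Jensen's inequality gives

$$\mathrm E\|\boldsymbol\ell'-\boldsymbol p'\|_1\le\psi(3d)\le3\Delta.\tag{16}$$

Write $\bar J_n=\mathrm EJ_n$. For $n\ne m$ we have $\mathrm{Cov}(J_n,J_m)=(1-b_n)(1-b_m)\mathrm{Cov}(I_n,I_m)$. By (15), this is nonpositive within $U$ and within $U^c$. Hence

$$\mathrm{Var}\sum_UJ_n\le3d,\qquad\mathrm{Var}\sum_{U^c}J_n\le3d.\tag{17}$$

*Step 2: One scalar describes $\boldsymbol\ell$.* Let $\pi=s'/(1+s')\in[0,1)$. Define $f_n(\pi,\boldsymbol J)=1-(1-\pi)J_n$ on $U$, and $f_n(\pi,\boldsymbol J)=\pi J_n$ on $U^c$. Then $f_n=p_n'$ if $J_n=1$, and $f_n=\ell_n'$ if $J_n=0$. So $\boldsymbol f$ is within $\|\boldsymbol\ell'-\boldsymbol p'\|_1$ of both $\boldsymbol\ell'$ and $\boldsymbol p'$.

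Consider the deterministic function

$$h(t)=\frac{\beta t}{1-t}+\sum_nf_n(t,\bar{\boldsymbol J})-N.$$

Equation (3) at $\boldsymbol\alpha'$, together with (16) and (17), gives $\mathrm E|h(\pi)|\le C\Delta$. Choose a value $\pi_*\in[0,1)$ with $|h(\pi_*)|\le C\Delta$. The slope of $h$ is at least $\sum_n\bar J_n$, so $\mathrm E|\pi-\pi_*|\sum_n\bar J_n\le C\Delta$. By (17), also $\mathrm E\big[|\pi-\pi_*|\sum_nJ_n\big]\le C\Delta$. Since $\boldsymbol f$ is affine in $\boldsymbol J$ and $\boldsymbol\ell=\mathrm E\boldsymbol\ell'$,

$$\|\boldsymbol\ell-\boldsymbol f(\pi_*,\bar{\boldsymbol J})\|_1\le C\Delta.\tag{18}$$

*Step 3: Identification.* We have $\bar J_n=1-\ell_n+\ell_nb_n$ on $U$, and $\bar J_n=\ell_n+(1-\ell_n)b_n$ on $U^c$. With $\kappa=\pi_*-1/2$, both cases give

$$\ell_n-f_n(\pi_*,\bar{\boldsymbol J})=\tfrac12(1+b_n)(\ell_n-p_n)-\kappa\bar J_n.$$

By (18), $\ell_n-p_n=2\kappa\bar J_n/(1+b_n)$, up to errors whose moduli sum to at most $C\Delta$. Using (18) again with $\beta+\sum_np_n=N$, we find

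$$h(\pi_*)=2\kappa\Big(\frac{\beta}{1-\pi_*}+\sum_n\frac{\bar J_n}{1+b_n}\Big)+O(\Delta).$$

All terms in the bracket are nonnegative, and $|h(\pi_*)|\le C\Delta$. Thus $|\kappa|\sum_n\bar J_n/(1+b_n)\le C\Delta$, and so $\|\boldsymbol\ell-\boldsymbol p\|_1\le C\Delta$.

*Step 4: Very small noise.* Suppose now that $Ns/\gamma<1$. The case $N=1$ follows from (P). For $N\ge2$, lower $\gamma$ until $Ns/\gamma=1$, which is possible because $s/\gamma\to1$ as $\gamma\to0$. Call the resulting vectors $\boldsymbol\ell^\circ$ and $\boldsymbol p^\circ$. By (P), $\boldsymbol\ell^\circ\le\boldsymbol\ell$ and $\boldsymbol p^\circ\le\boldsymbol p$, so $d$ does not increase. Since $\sum_np_n^\circ=N-1$,

$$\|\boldsymbol p-\boldsymbol p^\circ\|_1\le1,\qquad\|\boldsymbol\ell-\boldsymbol\ell^\circ\|_1\le1+\|\boldsymbol\ell^\circ-\boldsymbol p^\circ\|_1.$$

The case already treated completes the proof. ∎

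### D. From AMP to BP and GAMP

Let $g_k^0=s$ and $g_n^0=1/(\alpha_n+s)$ be the AMP values. Put $\chi^0_{kn}=W_{kn}g_k^0g_n^0=W_{kn}p_n$. By (3), the residuals $e_i=\lambda_ig_i^0+\sum_j\chi_{ij}^0-1$ are

$$e_k=\sum_n(W_{kn}-1/N)p_n,\qquad e_n=\sum_k(W_{kn}-1/N)p_n.$$

**Lemma 3.** *For every $\mathbf A$, $\boldsymbol\alpha$ and $\gamma$, the BP and GAMP fixed points satisfy*

$$\sum_i\lambda_i|g_i-g_i^0|\le\mathcal R(\boldsymbol p):=\sum_i\Big(3|e_i|+2\max_j\chi_{ij}^0\Big).$$

*Proof:* Put $\chi_{ij}=W_{ij}g_ig_j$ for GAMP and $\chi_{ij}=W_{ij}g_i\tau_{j\to i}$ for BP. In both cases,

$$\lambda_ig_i+\sum_j\chi_{ij}=1.\tag{19}$$

For BP, (2) gives two identities that are familiar from BP for matchings [18]:

$$\chi_{ij}=\frac{W_{ij}\tau_{i\to j}\tau_{j\to i}}{1+W_{ij}\tau_{i\to j}\tau_{j\to i}}=\chi_{ji},\qquad\chi_{ij}(1-\chi_{ij})=W_{ij}g_ig_j.$$

Let $\mathcal P=\{n:g_n>g_n^0\}$ and $\mathcal K=\{k:g_k<g_k^0\}$. Subtract the definition of $e_i$ from (19), sum over $\mathcal P$, and subtract the corresponding sum over $\mathcal K$. The edges between $\mathcal K$ and $\mathcal P$ cancel, leaving

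$$\sum_{i\in\mathcal P\cup\mathcal K}\lambda_i|g_i-g_i^0|\le\sum_i|e_i|+\sum_{k\in\mathcal K,\,n\notin\mathcal P}(\chi_{kn}-\chi_{kn}^0)-\sum_{k\notin\mathcal K,\,n\in\mathcal P}(\chi_{kn}-\chi_{kn}^0).$$

The last sum is nonnegative, since there $\chi_{kn}\ge W_{kn}g_kg_n\ge\chi_{kn}^0$. We claim that each $k\in\mathcal K$ satisfies

$$\sum_{n\notin\mathcal P}(\chi_{kn}-\chi_{kn}^0)\le|e_k|+2\max_n\chi_{kn}^0.\tag{20}$$

On these edges $W_{kn}g_kg_n\le\chi^0_{kn}$, which proves (20) for GAMP.

For BP, suppose first that $\chi_{kn}\le1/2$ for all $n\notin\mathcal P$. Then $\chi_{kn}-\chi^0_{kn}\le\chi_{kn}^2\le2\chi^0_{kn}\chi_{kn}$, and (20) follows from (19).

Otherwise, $\chi_{kn}>1/2$ for some $n\notin\mathcal P$. Since $\tau_{m\to k}\ge g_m>g_m^0$ for $m\in\mathcal P$,

$$\lambda_kg_k^0+\sum_{m\in\mathcal P}\chi^0_{km}\le\frac{g_k^0}{\tau_{k\to n}}=\frac{W_{kn}g_k^0g_n}{\chi_{kn}}\le2\chi^0_{kn}.$$

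Hence $\sum_{m\notin\mathcal P}\chi^0_{km}\ge1-|e_k|-2\chi^0_{kn}$, while $\sum_m\chi_{km}\le1$. This again gives (20).

Exchanging the two node types covers all remaining nodes with $g_i\ne g_i^0$. Adding the two bounds proves the lemma. ∎

### E. Proof of Theorem 1

*(a)* Put $L(m)=m\log(eM/m)$ on $[0,M]$ and $L(m)=M$ for $m>M$. This function is concave and nondecreasing. For $1\le m\le M$ it satisfies $L(m)\ge\max\{m,\log(eM)\}$, and there are at most $e^{L(m)}$ column sets of size at most $m$.

Cover $[1,N]$ by a geometric grid of ratio $1+1/N$, which has at most $CN^2$ points. By (P), moving $\gamma$ down to the grid changes each of $\boldsymbol\ell$ and $\boldsymbol p$ by at most one in $\|\cdot\|_1$.

There are at most $e^{CL(m)}$ ways to choose a three-level profile of size $m\ge1$, a grid point, and signs $\xi_n$ on the finite entries. Lemma 1 extends to three-level profiles by Fatou's lemma. A union bound over these choices and over $m$ shows that, with probability at least $1-Ce^{-u}$, the hypothesis of Lemma 2 holds with $\psi(m)=C\sqrt{L(m)+u}$. This proves the assertion for AMP.

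For BP and GAMP, let $r=\lceil d\rceil\le N$. The function $\mathcal R$ is convex, and $\boldsymbol p$ is a convex combination of indicators $\mathbf 1_S$ with $|S|\le r$. It therefore suffices to bound $\mathcal R(\mathbf 1_S)$. Fix $r$, such a set $S$, and $\theta\ge r$.

Each of $\sum_k|e_k|$ and $\sum_n|e_n|$ is a maximum of at most $2^N$ signed sums of at most $Nr$ variables $(X_{kn}^2-1)/N$. By (4) with diagonal $\mathbf F$, with probability at least $1-Ce^{-\theta}$ both are at most

$$\frac CN\Big(\sqrt{Nr(N+\theta)}+N+\theta\Big)\le C(\sqrt\theta+\theta/N).$$

For the maxima in $\mathcal R$, assumption (A1) gives

$$\mathrm E\exp\Big(K^{-2}\sum_k\max_{n\in S}X_{kn}^2\Big)\le(2r)^N,\qquad\mathrm E\exp\Big(K^{-2}\sum_{n\in S}\max_kX_{kn}^2\Big)\le(2N)^r.$$

Since $\log(2r)+r\log(2N)/N\le C\sqrt r$, Markov's inequality gives the same bound for their contribution.

Take $\theta=2L(r)+u$ and a union bound over $S$ and $r$. With probability at least $1-Ce^{-u}$, Lemma 3 then yields, for all hyperparameters,

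$$\sum_n\alpha_n|g_n-g_n^0|\le C(\sqrt\theta+\theta/N).$$

By (19) and (P), the left side is also at most $2N$. Since $\min\{N,\theta/N\}\le\sqrt\theta$ and $L(r)\le2L(d)$, the stated bound follows. The bound in expectation follows from $L(d)\le M$ by integrating over $u$.

*(b)* There are at most $e^{CM}$ choices of profile, grid point and signs. By Lemma 1, for every $\varepsilon>0$ the hypothesis of Lemma 2 holds with $\psi\equiv\varepsilon N+2$, with probability tending to one. Thus $\sup\|\boldsymbol\ell-\boldsymbol p\|_1=o_P(N)$.

To bound $\mathcal R$, split $X_{kn}^2=\min\{X_{kn}^2,T\}+(X_{kn}^2-T)_+$, and center both parts in the residuals $e_i$. By Hoeffding's inequality and a union bound over sets and signs, the bounded part contributes $O_P(T\sqrt N)$, uniformly in $\boldsymbol p$. The supremum of the other contribution has mean at most $CM\,\mathrm E(X_{11}^2-T)_+$. Letting $T\to\infty$ gives

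$$\sup_{\boldsymbol\alpha,\gamma}\mathcal R(\boldsymbol p)=o_P(N).\tag{21}$$

Hence $\sup\mathcal E=o_P(N)$. Since $\mathcal E\le2N$, the convergence also holds in mean. ∎

## IV. Consequences for SBL

Let $\hat{\boldsymbol x}$ be the posterior mean. The derivative of the log evidence with respect to $\log\alpha_n$ is $(\ell_n-\alpha_n\hat x_n^2)/2$ [1]. Substituting the predicted variances therefore changes this gradient by exactly $\mathcal E/2$ in $\|\cdot\|_1$.

Theorem 1 bounds this change along every hyperparameter trajectory, of any length and for any $\boldsymbol y$. Under (A1), it also shows that at each point of the trajectory only $O(\sqrt M/\varepsilon)$ components have an error above $\varepsilon$ times their prior variance. For learned hyperparameters, the reference $\boldsymbol\Sigma$ is the covariance that exact SBL would compute. We do not claim that it equals the error covariance under the true signal law.

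For known hyperparameters, we recover the per component statement of [5] under two moments.

**Corollary 1.** *Assume (A2) and the LSL. Let $\boldsymbol\alpha$ and $\gamma$ be deterministic, with $\gamma\operatorname{tr}\boldsymbol\Gamma^{-1}/N$ bounded. For every deterministic sequence of indices $n$ and each of the three algorithms, $\sigma_n^2/\Sigma_{nn}\to1$ in probability.*

*Proof:* We first show that, even for data dependent hyperparameters,

$$(\sigma_n^{-2}-\alpha_n-s)/\gamma\to0\quad\text{in probability}.\tag{22}$$

For AMP the left side vanishes. For GAMP, $\sigma_n^{-2}-\alpha_n=N^{-1}\sum_kX_{kn}^2g_k$. The numbers $|g_k-s|/\gamma$ are at most one, and their average tends to zero by Lemma 3 and (21). Truncating $X_{kn}^2$ and using the law of large numbers gives (22). For BP, we have $0\le\tau_{k\to n}-g_k\le\gamma\chi_{kn}$. The additional term in (22) is thus at most $\max_kW_{kn}$, which tends to zero in probability.

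For the exact variance, the Schur complement formula gives

$$\frac{1/\Sigma_{nn}-\alpha_n}{\gamma}=\mathbf a_n^T\mathbf G\mathbf a_n,\qquad\mathbf G=\Big(\mathbf I+\gamma\sum_{m\ne n}\frac{\mathbf a_m\mathbf a_m^T}{\alpha_m}\Big)^{-1}.\tag{23}$$

The matrix $\mathbf G\preceq\mathbf I$ is independent of $\mathbf a_n$, and its trace is within one of $N-\sum_m\ell_m$. By (6), Lemma 1 and (3), $\mathbf a_n^T\mathbf G\mathbf a_n-s/\gamma\to0$ in probability. Finally, $s/\gamma\ge(1+\gamma\operatorname{tr}\boldsymbol\Gamma^{-1}/N)^{-1}$ is bounded away from zero. ∎

## V. Lower Bounds

**Theorem 2.** *(a) Assume (A1) with symmetrically distributed entries, the LSL, and $\alpha_n=\gamma=1$. There is $c_*>0$ such that, for large $N$, every predictor depending only on $(A_{kn}^2)$ has $\mathrm E\,\mathcal E\ge c_*\sqrt M$. This includes BP, GAMP and AMP.*

*(b) Let $\mathbf A$ be Gaussian, $M=2N$ and $\gamma=1$. There is a choice $\boldsymbol\alpha(\mathbf A)\in\{1,2\}^M$ for which all three algorithms have $\liminf\mathrm E|\sigma_1^2-\Sigma_{11}|>0$.*

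*Proof:* (a) In this part, constants may also depend on the bound on $M/N$. Fix $n$ and take $\mathbf G$ from (23). Put $\mathbf T=\mathbf G^{-1}$, and let $\mathbf G^\circ$ and $\mathbf T^\circ$ be the off-diagonal parts.

Lemma 1 gives $\mathrm E\operatorname{tr}\mathbf G=Ns+O(1)$, and we have $\mathrm E|T_{kk}-1-M/N|=O(N^{-1/2})$. By (3),

$$\mathrm E\operatorname{tr}(\mathbf G^\circ\mathbf T^\circ)=N-\mathrm E\sum_kG_{kk}T_{kk}=-\frac{Ms^2}{1+s}+O(\sqrt N).$$

Here $s\ge1/(1+M/N)$ and $\mathrm E\|\mathbf T^\circ\|_F^2\le M$. Cauchy–Schwarz therefore gives $\mathrm E\|\mathbf G^\circ\|_F^2\ge N/C$.

Resample the signs of $\mathbf a_n$. This preserves both the law of $\mathbf A$ and the prediction. Let $q$ and $q'$ be the values of $\mathbf a_n^T\mathbf G\mathbf a_n$ before and after resampling, and put $Y=|q-q'|$ and $R=(1+q)(1+q')$. Then

$$\mathrm EY^2=4\,\mathrm E\|\mathbf G^\circ\|_F^2/N^2\ge1/(CN),$$

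while (5) gives $\mathrm E(Y^3R)\le CN^{-3/2}$. Since $\Sigma_{nn}=1/(1+q)$,

$$2\,\mathrm E|\sigma_n^2-\Sigma_{nn}|\ge\mathrm E\frac YR\ge\frac{(\mathrm EY^2)^2}{\mathrm E(Y^3R)}\ge\frac1{C\sqrt N}.$$

Summing over $n$ proves (a).

(b) Use an orthonormal basis of $\mathbb R^N$ that depends only on $\mathbf a_1$ and starts with $\mathbf a_1/\|\mathbf a_1\|$. In this basis the other columns have a first row $\mathbf h^T/\sqrt N$ and remaining rows $\mathbf A'$. The arrays $\mathbf h$, $\mathbf A'$ and $\mathbf a_1$ are Gaussian and independent.

Set $\alpha_1=1$ and $\alpha_m=a(h_m)$ for $m\ge2$, where $a(h)=1+\mathbf 1_{h^2>1}$. By (3), $s$ converges in probability to the solution $s_\infty$ of

$$1/s_\infty=1+t_0,\qquad t_0=2\,\mathrm E\frac1{a(h)+s_\infty},\qquad h\sim\mathcal N(0,1).$$

With $\varphi(t)=(1+t)/(2+t)$, relation (22) gives $\sigma_1^2\to\varphi(t_0)$ in probability.

Let $\boldsymbol\Sigma'=(\mathrm{Diag}(\alpha_2,\dots,\alpha_M)+\mathbf A'^T\mathbf A')^{-1}$ and $Z=\mathbf h^T\boldsymbol\Sigma'\mathbf h/N$. A second Schur complement in (23) gives $1/\Sigma_{11}=1+\|\mathbf a_1\|^2/(1+Z)$. Thus $\Sigma_{11}=\varphi(Z)+o_P(1)$.

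Given $\mathbf h$, the off-diagonal entries of $\boldsymbol\Sigma'$ have mean zero by sign symmetry. Apply Lemma 1 to $\mathbf A'$, conditionally on $\mathbf h$, with $\xi_m=h_m^2/(\alpha_m\max_jh_j^2)$. This gives

$$\mathrm EZ\to t_1=2\,\mathrm E\frac{h^2}{a(h)+s_\infty}<t_0,$$

where the inequality holds because $h^2$ and $\mathbf 1_{h^2>1}$ have positive covariance. Since $\varphi$ is concave and strictly increasing, $\limsup\mathrm E\Sigma_{11}\le\varphi(t_1)<\varphi(t_0)$. This proves (b). ∎

Theorem 1 would also fail if errors were divided by the posterior variances. For an invertible square $\mathbf A$ and $\alpha_n\equiv\alpha\to0$, the matrix $\boldsymbol\Sigma$ stays bounded, while (3) gives $s\to0$ and the AMP prediction diverges.

## VI. Conclusion

The variance predictions of BP, GAMP and AMP remain accurate when the hyperparameters are learned, whatever the learning rule, dynamic range or noise level. For symmetric subgaussian entries in the LSL, the worst mean error over all hyperparameters is of order exactly $M^{-1/2}$, the same order as for one fixed choice. Individual components can still be mispredicted. We have not determined the optimal dependence on $d$ when $d\ll M$.
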